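# A Short Proof of the Regret Bound for Portfolio Selection with Stochastic Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batu and Taptagaporn bounded the expected regret of a player who trades greedily on noisy price predictions, against a greedy benchmark that sees the true prices. We prove their bound, with transaction costs and for arbitrary distributions of predictions, by a single chain of two inequalities. The same chain halves the constant for unbiased predictions and gives the exact worst-case regret when trading is free.

## 1 Introduction

Online portfolio selection asks how an investor should repeatedly divide wealth among several assets whose future prices are unknown. Performance is measured by the regret

$$R=\log S_T^*-\log\hat S_T,$$

where $S_T^*$ and $\hat S_T$ are the wealths of a benchmark and of the player after $T$ time steps. Cover [4] achieved regret $O(\log T)$ against the best constant rebalanced portfolio (CRP).

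Batu and Taptagaporn [1] considered a benchmark that sees each price change in advance and responds greedily. The player follows the same rule, but sees only a random prediction. Their main theorem [1, Theorem 2] bounds the expected regret by a term for transaction costs plus twice the integrated tail probabilities of the prediction errors.

### 1.1 Our Contributions

We give a simpler proof of this theorem, with the same constant and no additional assumption.

The proof in [1] fixes a tolerance $\delta$ and assumes that the prediction lies within it. It then exchanges true prices for predicted ones, once for the player and once for the benchmark, to reach an expression to which the greedy rule applies. Finally, it minimises over $\delta$ and translates the tail of the minimiser back into events about the prediction.

We instead read the greedy rule as *an upper bound on a ratio of transaction costs*, and use it at the outset to eliminate those costs. What remains is a ratio of two weighted averages of the same $m$ numbers. The tolerance, its minimisation and the two exchanges of prices are no longer needed.

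The original proof is also elementary. Both proofs use the optimality of the player's choice, the non-negativity of portfolios and the tail formula for an expectation, so the gain is in length and directness. Our argument also retains the signs of the errors, which the tolerance discards. This yields two refinements, Corollary 3 and Theorem 4, neither of which is needed for the main proof.

We do not revisit the general variance bound or the linear lower bound of [1], which are separate results.

### 1.2 Related Work

The model, the positioning error and the statement of Theorem 2 come from [1], which contains the only earlier proof that we know. Taptagaporn's thesis [11], of which we have seen only the abstract, treats the same problem. The transaction costs follow Blum and Kalai [3]. Other uses of advice include side information [5], predictable sequences [8], and portfolios designed to withstand unreliable forecasts [7, 12]. Those works analyse different algorithms.

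Both of our inequalities are instances of standard ideas. The first is a multiplicative form of the "basic inequality" of empirical risk minimisation (see, e.g., [6, Theorem 1]). Singh and Yee [9] reason similarly about greedy policies for approximate value functions. The second is the mediant inequality, which Cover and Ordentlich [5] used for universal portfolios.

The quantity $h_t$ in Theorem 4 is Hilbert's projective distance between the prediction and the outcome. The upper bound there can be viewed as a case of the fact that positive linear maps do not expand this distance [2]. Corollary 3 uses the observation behind the optimiser's curse of Smith and Winkler [10]: selection biases the estimate of the chosen alternative, but not that of the truly best one. Our proofs do not rely on any of these papers.

## 2 Preliminaries

There are $m$ assets and $T$ time steps. The vector $x_t\in(0,\infty)^m$ lists the factors by which the prices change in step $t$, and $x^T=(x_1,\dots,x_T)$. A portfolio is an element of

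$$\mathcal B=\Big\{b\in[0,\infty)^m:\sum_{i=1}^m b(i)=1\Big\}.$$

We write $bx$ for the dot product. Logarithms are natural, and intervals and exponentials of vectors are taken coordinate by coordinate.

### 2.1 Transaction Costs

An investor who holds $b$, experiences the price change $x$ and then rebalances to $b'$ keeps a fraction $\theta(b,b',x)$ of the wealth. For a commission rate $c\in[0,1]$, this fraction is defined in [1] by

$$\theta+c\sum_{i=1}^m\max\{\theta b'(i)-b(i)x(i),\,0\}=1.$$

For $\theta\ge0$, the left side is continuous, strictly increasing, and between $\theta$ and $2\theta$. Hence there is a unique solution, which lies in $[\frac12,1]$ and equals $1$ when $c=0$. We will not need the formula again.

The portfolios $b_1,\dots,b_T$ earn the wealth

$$S_T=\prod_{t=1}^T b_tx_t\,\theta(b_{t-1},b_t,x_{t-1}).$$

The first allocation is free, so every cost factor at $t=1$ is taken to be $1$.

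### 2.2 Problem Setting

Before step $t$, the player receives a prediction $\tilde x_t\in(0,\infty)^m$ of $x_t$. We denote its logarithmic error by

$$\varepsilon_t(i)=\log\frac{\tilde x_t(i)}{x_t(i)}.$$

**Definition 1 (Greedy Portfolios [1]).** *Write $\hat\theta_t(b)=\theta(\hat b_{t-1},b,x_{t-1})$ and $\theta_t^*(b)=\theta(b^*_{t-1},b,x_{t-1})$. The player and the benchmark choose, respectively,*

$$\hat b_t\in\arg\max_{b\in\mathcal B}\ b\tilde x_t\,\hat\theta_t(b),\qquad b_t^*\in\arg\max_{b\in\mathcal B}\ bx_t\,\theta_t^*(b),$$

*with ties broken by any fixed measurable rule. Their wealths are $\hat S_T$ and $S_T^*$.*

The *positioning error* compares what the player and the benchmark would pay to reach the benchmark's next portfolio:

$$\Gamma=-\sum_{t=1}^T\log\frac{\hat\theta_t(b_t^*)}{\theta_t^*(b_t^*)},\qquad \gamma=\mathbb E[\Gamma].$$

This is the $\gamma$ of [1]. It is finite because $|\Gamma|\le T\log2$.

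In [1], the predictions satisfy $\tilde x_t\sim\mathcal D_t(x_t)$ and an adversary chooses the prices. That choice is written as a maximum over $x^T$ inside the expectation, and both $\gamma$ and the tail probabilities refer to the chosen prices. We allow $(x^T,\tilde x^T)$ to have *any joint distribution*. This covers fixed prices, adaptively chosen prices, and prices chosen to maximise the regret with knowledge of all the predictor's randomness.

## 3 Main Results

We first prove the bound of Batu and Taptagaporn. We then show that its constant cannot be improved in general.

### 3.1 Expected-Regret Bound

**Theorem 2 (Batu and Taptagaporn [1]).** *For every $c\in[0,1]$ and every joint distribution of prices and predictions,*

$$\mathbb E[R]\le\gamma+2\sum_{t=1}^T\int_0^\infty\Pr\big[\tilde x_t\notin(e^{-z}x_t,\,e^zx_t)\big]\,dz.$$

*Proof.* The player could have chosen $b_t^*$, so Definition 1 gives $\hat\theta_t(b_t^*)/\hat\theta_t(\hat b_t)\le(\hat b_t\tilde x_t)/(b_t^*\tilde x_t)$. Therefore

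$$R-\Gamma=\sum_{t=1}^T\log\frac{b_t^*x_t\,\hat\theta_t(b_t^*)}{\hat b_tx_t\,\hat\theta_t(\hat b_t)}\ \le\ \sum_{t=1}^T\Big(\log\frac{\hat b_t\tilde x_t}{\hat b_tx_t}-\log\frac{b_t^*\tilde x_t}{b_t^*x_t}\Big)\ \le\ 2\sum_{t=1}^T\|\varepsilon_t\|_\infty.\tag{1}$$

The last step holds because, for any $b\in\mathcal B$, the ratio $(b\tilde x_t)/(bx_t)$ is the average of the numbers $e^{\varepsilon_t(i)}$ with weights $b(i)x_t(i)/(bx_t)$. Now take expectations. The event in the statement is $\{\|\varepsilon_t\|_\infty\ge z\}$, so its probability integrates to $\mathbb E\|\varepsilon_t\|_\infty$. □

Inequality (1) holds for every pair of sequences $(x^T,\tilde x^T)$. One may therefore also take suprema over the adversary's options on both sides of $R\le\Gamma+2\sum_t\|\varepsilon_t\|_\infty$, whether or not a maximum is attained. No integrability assumption is needed: either the bound is infinite, or $R$ is bounded above by an integrable variable. Nor does strict positivity lose anything, since a zero coordinate of $x_t$ or $\tilde x_t$ occurring with positive probability would make the integral infinite.

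The second sum in (1) has a direct meaning. Apart from positioning, the player loses at most the amount by which the prediction overrates the player's portfolio, minus the amount by which it overrates the benchmark's. For unbiased predictions, the latter term can be dropped.

**Corollary 3.** *If each $\varepsilon_t$ is integrable and $\mathbb E[\varepsilon_t\mid x_1,\dots,x_t]=0$, then Theorem 2 holds with the factor $2$ replaced by $1$.*

*Proof.* The weights $w_t(i)=b_t^*(i)x_t(i)/(b_t^*x_t)$ depend only on $x_1,\dots,x_t$. By concavity of the logarithm,

$$\mathbb E\Big[\log\frac{b_t^*\tilde x_t}{b_t^*x_t}\Big]\ge\mathbb E\Big[\sum_{i=1}^m w_t(i)\varepsilon_t(i)\Big]=0.$$

The other logarithm in the second sum of (1) is at most $\|\varepsilon_t\|_\infty$. □

### 3.2 Exact Regret for Zero Transaction Costs

Suppose that the errors are drawn first. The adversary sees them and chooses the prices, and the predictions are then $\tilde x_t(i)=x_t(i)e^{\varepsilon_t(i)}$. Let $R_{\max}=\sup_{x^T}R$, with the errors held fixed.

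**Theorem 4.** *If $c=0$, then*

$$R_{\max}=\sum_{t=1}^T h_t,\qquad\text{where } h_t=\max_i\varepsilon_t(i)-\min_i\varepsilon_t(i).$$

*Proof.* Here $\Gamma=0$. Both logarithms in the second sum of (1) lie between $\min_i\varepsilon_t(i)$ and $\max_i\varepsilon_t(i)$, so $R\le\sum_t h_t$.

Conversely, let $0<\lambda<1$ and choose $x_t=e^{-\lambda\varepsilon_t}$, so that $\tilde x_t=e^{(1-\lambda)\varepsilon_t}$. The player holds only assets with the largest error, and the benchmark holds only assets with the smallest. Thus $R=\lambda\sum_t h_t$, and we let $\lambda\to1$. □

For $m=2$ and the constant error $\varepsilon_t=(\sigma,-\sigma)$ with $\sigma>0$, these prices give regret $2\lambda\sigma T$, while the bound in Theorem 2 is $2\sigma T$. The factor $2$ is therefore optimal.

## 4 Special Cases for the Distributions of Predictions

The examples in [1, Section 4] have $c=0$ and $\varepsilon_t=\sigma_tZ_t$, where $\sigma_t\ge0$ and the coordinates of $Z_t$ are independent draws from a fixed distribution. Theorem 4 treats them together:

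$$\mathbb E[R_{\max}]=r_m\sum_{t=1}^T\sigma_t,\qquad r_m=\mathbb E\Big[\max_i Z_1(i)-\min_i Z_1(i)\Big].$$

If $m\ge2$ and the distribution is integrable and not a point mass, then $0<r_m<\infty$. This includes the log-uniform, log-linear and log-normal predictions of [1]. In each case, the expected worst-case regret is sublinear exactly when

$$\frac1T\sum_{t=1}^T\sigma_t\to0.$$

For log-normal predictions, Batu and Taptagaporn asked how fast $\sigma_t$ must decrease, and suggested that $O(1/\log t)$ should suffice [1, Section 4.3]. It does, as does convergence to zero at any rate.
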